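# Gamma Decay in Batch Normalization Is Minimized by a Cantor Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) can be viewed as population normalization plus gamma decay, whose strength depends on the distribution of the hidden value. This work asks which distribution makes that strength smallest. Equivalently, it asks for which distribution the standard deviation of a sample of size $M$ is least biased. The known first-order formula points to two equal point masses, but the exact answer is different. First, for every batch size $M\ge2$ the optimal distribution is unique up to shift and scale, and it has no atoms. Second, for every $M\ge32$ it is supported on a Cantor set of Hausdorff dimension $1/(M-1-\log_2M+\epsilon_M)$, where $|\epsilon_M|\le7/M$. Third, this distribution attains the smallest mean squared gap between the training output of a BN neuron and any single-example inference rule.

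## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) standardizes a neuron with statistics of a random batch, and so injects noise into training. Luo et al. (2019) described this noise as an explicit regularizer. They compared BN with population normalization (PN), and found an extra term $\zeta(h)\gamma^2$ in the loss, which they named gamma decay.

Let $h_1,\dots,h_M$ be the hidden values of one neuron on a batch, drawn independently from a distribution $\nu$. BN and PN compute

$$
\hat h_i=\gamma z_i+\beta,\quad z_i=\frac{h_i-\mu_{\mathcal B}}{\sigma_{\mathcal B}},\qquad\text{and}\qquad
\bar h_i=\gamma\bar z_i+\beta,\quad \bar z_i=\frac{h_i-\mu_{\mathcal P}}{\sigma_{\mathcal P}}. \tag{1}
$$

Here $\mu_{\mathcal B},\sigma_{\mathcal B}$ are the batch mean and standard deviation (with divisor $M$), and $\mu_{\mathcal P},\sigma_{\mathcal P}$ are those of $\nu$. We drop the index when $i=1$.

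For a loss of unit curvature, the decay factor of Luo et al. is

$$
\zeta\simeq\frac1{2M}+\frac{\rho+2}{8M}, \tag{2}
$$

where $\rho\ge-2$ is the excess kurtosis of $\nu$. Gamma decay therefore penalizes the shape of the hidden distribution, and we ask which shape it penalizes least. Eqn.(2) suggests the *sign distribution* $\nu_0$, with mass $1/2$ at each of $\pm1$. We show that this is not the minimizer at any batch size. Sec.1.1 summarizes the results and Sec.1.2 compares them with earlier work.

### 1.1 Overview of Results

We assume only that the samples are independent and have finite, nonzero variance. There are three groups of results.

- First, Sec.2 writes the decay factor exactly as $\zeta=1-\mathbb E\sigma_{\mathcal B}/\sigma_{\mathcal P}$. For each $M\ge2$ it has a unique standardized minimizer $\nu_M$. This distribution has no atoms, and under it the average output of BN is exactly linear in $h$.

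- Second, Sec.3 determines the structure of $\nu_M$ for $M\ge32$. It consists of two clusters, each cluster splits in two, and the splitting never ends. Every step shrinks lengths by about $M2^{1-M}$. At $M=32$ the dimension of the support lies between $1/26.3$ and $1/25.7$.

- Third, Sec.4 evaluates the minimum up to an exponentially small error. It also gives a sharp lower bound on the gap between training and inference, and shows that under $\nu_M$ a decomposition into PN and gamma decay holds with no remainder.

All proofs are in Appendix B.

### 1.2 Related Work

**Noise in normalization.** Teye et al. (2018) modeled the batch statistics as Gaussian variables, and Luo et al. (2019) used this model to obtain Eqn.(2). Summers & Dinneen (2020) and Wu & Johnson (2021) studied the mismatch between training and inference. These works do not optimize over the hidden distribution.

**Extremal distributions in statistics.** Plackett (1947) found the distribution of given variance with the largest expected sample range. Moriguti (1951), Gumbel (1954) and Hartley & David (1954) treated the sample maximum. These expectations are linear in the quantile function, and their extremal distributions have densities. When $M=2$, $\sigma_{\mathcal B}$ is half the range, so that case of our problem is Plackett's. For $M\ge3$ the problem is nonlinear. The best earlier distribution-free bound we know is Jensen's, $\mathbb E\sigma_{\mathcal B}\le\sqrt{1-1/M}\,\sigma_{\mathcal P}$, which is never attained.

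**Energy minimization.** The expectation $\mathbb E\sigma_{\mathcal B}$ is an $M$-body interaction energy. Bilyk et al. (2021) developed potential theory for such energies, and the optimality criterion in Appendix B.1 is the analogue of theirs with an external field. Balagué et al. (2013) bounded the dimension of two-body minimizers from below, and saw no non-integer dimension in simulations. Carrillo & Shu (2021) designed a potential, scale by scale, that has a Cantor steady state. Hinz et al. (2025) obtained minimizers that are fractal by the design of their constraints. In our problem the kernel is the sample standard deviation, and the only constraint is on the variance.

## 2 A Variational Interpretation of Gamma Decay

**The exact decay factor.** For the squared loss with target $y$,

$$
\tfrac12\mathbb E(y-\hat h)^2=\tfrac12\mathbb E(y-\bar h)^2+\mathbb E[(\bar h-y)(\hat h-\bar h)]+\tfrac12\mathbb E(\hat h-\bar h)^2 .
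$$

The middle term vanishes when $\bar h=\mathbb E[y\mid h]$. The last term is the one that Luo et al. identify as gamma decay.

Suppose $\nu$ has no atoms, so that Eqn.(1) is defined almost surely. Each batch satisfies $\sum z_i=0$, $\sum z_i^2=M$ and $\sum z_ih_i=M\sigma_{\mathcal B}$. By exchangeability, $\mathbb Ez^2=1$ and $\mathbb Ez\bar z=\mathbb E\sigma_{\mathcal B}/\sigma_{\mathcal P}$. Hence

$$
\tfrac12\mathbb E(\hat h-\bar h)^2=\zeta(\nu)\gamma^2,\qquad \zeta(\nu):=1-\frac{\mathbb E\sigma_{\mathcal B}}{\sigma_{\mathcal P}}. \tag{3}
$$

The decay factor is thus the relative bias of the sample standard deviation, and Eqn.(2) is its classical first-order expansion. We define $\zeta$ by the same formula when $\nu$ has atoms. This corresponds to breaking ties in a constant batch with infinitesimal noise.

### 2.1 The Optimal Distribution

Let $c_M=\sup_\nu\mathbb E\sigma_{\mathcal B}/\sigma_{\mathcal P}$, so that $\inf\zeta=1-c_M$.

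**Theorem 1 (The minimizer).** *For every $M\ge2$, exactly one distribution $\nu_M$ with mean $0$ and variance $1$ minimizes $\zeta$. It is symmetric and compactly supported. For every $x$ in its support and every $\varepsilon>0$,*

$$
\nu_M([x-\varepsilon,x+\varepsilon])\le(4\varepsilon)^{1/(M-1)}\qquad\text{and}\qquad \mathbb E[z\mid h=x]=c_Mx. \tag{4}
$$

*In particular, $\nu_M$ has no atoms and its support has Hausdorff dimension at least $1/(M-1)$. The distribution $\nu_2$ is uniform, and $c_2=1/\sqrt3$.*

Uniqueness holds because $\mathbb E\sigma_{\mathcal B}$ is strictly concave in $\nu$ (Proposition 1).

## 3 Structure of the Optimal Distribution

**Theorem 2 (Cantor structure).** *Let $M\ge32$ and $\tau=60M^22^{1-M}$. There are closed intervals $I_w$, indexed by finite words $w$ in the letters $+,-$, such that $I_{w+}$ and $I_{w-}$ lie in $I_w$ at distance at least $|I_w|/3$ from each other, and*

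$$
\operatorname{supp}\nu_M=\bigcap_{k\ge0}\bigcup_{|w|=k}I_w,\qquad
\left|\frac{|I_{w\pm}|}{M2^{1-M}|I_w|}-1\right|\le\frac4M,\qquad
\left|\frac{\nu_M(I_{w\pm})}{\nu_M(I_w)}-\frac12\right|\le\frac\tau2 .
$$

*Thus $\nu_M$ is singular continuous. If $E$ is its support, or any Borel subset of the support with positive mass, then*

$$
\left|\frac1{\dim_HE}-(M-1-\log_2M)\right|\le\frac7M. \tag{5}
$$

**Why the clusters split.** The following informal picture guides the proof. Take two narrow clusters near $\pm1$, and a sample in the right one. Usually the rest of the batch meets both clusters. Together with the variance constraint, such batches pull the sample toward the center of its cluster, with stiffness about $1/M$.

With probability about $2^{1-M}$, the rest of the batch lies entirely in the right cluster. Then $\sigma_{\mathcal B}$ is proportional to the width of that cluster, so widening it gives a first-order gain. The two effects balance at width $M2^{1-M}$. At that scale, the cluster maximizes an expected batch standard deviation against a nearly quadratic cost, which is the original problem again. No expansion in powers of $1/M$ detects this effect.

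**Closing the recursion.** The new cost is neither exactly quadratic nor symmetric, so errors could accumulate over the levels. Proposition 4 gives a class of costs that is preserved by one splitting step.

## 4 Sharp Bounds for BN

**The least decay factor.** Under the sign distribution, $\mathbb E\sigma_{\mathcal B}$ equals

$$
A_M=2^{-M}\sum_{k=0}^M\binom Mk\frac{2\sqrt{k(M-k)}}{M}.
$$

**Theorem 3 (Optimal value).** *As $M\to\infty$,*

$$
c_M=A_M+\big(2+O(1/M)\big)M4^{-M}.
$$

**Training versus inference.** At inference time, $z$ is replaced by a function of a single example. The next result bounds the error of every such replacement, including nonlinear ones.

**Theorem 4 (Smallest gap and exact decomposition).** *Let $M\ge2$.*

*(i) For every atomless $\nu$ and every measurable $f$,*

$$
\mathbb E\big(z-f(h)\big)^2\ge1-c_M^2 .
$$

*For $M\ge3$, equality holds if and only if $\bar z\sim\nu_M$ and $f(h)=c_M\bar z$ almost surely.*

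*(ii) Suppose $\bar z\sim\nu_M$ and the pairs $(h_i,y_i)$ are i.i.d. with $\mathbb Ey^2<\infty$. Then for all $\gamma,\beta$,*

$$
\mathbb E(y-\gamma z-\beta)^2=\underbrace{\mathbb E(y-c_M\gamma\bar z-\beta)^2}_{\text{PN}}+\underbrace{(1-c_M^2)\gamma^2}_{\text{gamma decay}} .
$$

Part (ii) needs no model for the target. No such identity holds for all targets when $h$ is Gaussian, because $|z|\le\sqrt{M-1}$ prevents $\mathbb E[z\mid h]$ from being linear.

## 5 Conclusions

The exact gamma decay factor has a unique minimizing shape at every batch size. It is uniform at $M=2$ and is a Cantor distribution for all $M\ge32$. For $3\le M\le31$, Theorems 1 and 4 apply, but we have not determined whether $\nu_M$ is singular. The threshold $32$ comes from our estimates.

These results concern the ideal layer in Eqn.(1), and we do not claim that training produces $\nu_M$. Its fine structure is very small: at $M=32$, the second splitting occurs at scale $2^{-26}$. A stabilizer added to $\sigma_{\mathcal B}^2$ sends constant batches to zero, which changes the identity in Eqn.(3) by more than the gain in Theorem 3. The statements about $\mathbb E\sigma_{\mathcal B}/\sigma_{\mathcal P}$ do not depend on this convention.

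# Appendices

## A Notations

| Symbol | Meaning |
|---|---|
| $n,\ q$ | $n=M-1$ and $q=2^{-n}$ |
| $s(x_1,\dots,x_M)$ | standard deviation with divisor $M$ |
| $\Phi(\nu)$ | $\mathbb E\,s(X_1,\dots,X_M)$ for i.i.d. $X_i\sim\nu$ |
| $V_\nu(x)$ | the potential $M\,\mathbb E\,s(x,X_2,\dots,X_M)$ |
| $m,\ v$ | mean and standard deviation (divisor $n$) of $X_2,\dots,X_M$ |
| $K(y,v)$ | $\sqrt{n(y^2+Mv^2)}$ |
| $A,\ c$ | $A_M=\Phi(\nu_0)$ and $c_M$ |
| $\mathbb E[Z;\Omega]$ | $\mathbb E[Z\mathbf 1_\Omega]$ |

## B Proof of Results

### B.1 Concavity and Equilibria

The function $s$ is a seminorm. It is invariant under a common shift and is at most $\max|x_i|$. Where $s>0$, we have $M\partial_is=z_i$. Separating the first coordinate gives

$$
M\,s(x,X_2,\dots,X_M)=K(x-m,v).
$$

So $V_\nu$ is convex and $\sqrt n$-Lipschitz. If $\nu'$ is the image of $\nu$ under $x\mapsto b+\lambda x$ with $\lambda>0$, then

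$$
V_{\nu'}(b+\lambda x)=\lambda V_\nu(x). \tag{6}
$$

**Proposition 1.** *The functional $\Phi$ is strictly concave on distributions with finite first moment. For $\nu'\ne\nu$,*

$$
\Phi(\nu')<\Phi(\nu)+\int V_\nu\,d(\nu'-\nu). \tag{7}
$$

*Proof.* We write the square root as a mixture of Gaussians, as in Schoenberg (1938), and integrate out the mean:

$$
s=\frac1{2\sqrt{\pi M}}\int_0^\infty\big(1-e^{-tMs^2}\big)\frac{dt}{t^{3/2}},\qquad
e^{-tMs^2}=\sqrt{\frac{Mt}\pi}\int_{\mathbb R}\prod_{i=1}^Me^{-t(x_i-u)^2}du .
$$

By Tonelli's theorem,

$$
\Phi(\nu)=\frac1{2\sqrt{\pi M}}\int_0^\infty\left[1-\sqrt{\frac{Mt}\pi}\int_{\mathbb R}\Big(\int e^{-t(x-u)^2}d\nu(x)\Big)^Mdu\right]\frac{dt}{t^{3/2}} .
$$

Gaussian convolution is linear and injective, and the $M$th power is strictly convex on $[0,\infty)$. The bracket is therefore strictly concave in $\nu$ for every $t$. Finally, $\Phi((1-t)\nu+t\nu')$ is a polynomial in $t$ whose derivative at $0$ is $\int V_\nu\,d(\nu'-\nu)$. ∎

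Let $W$ be continuous on a compact interval $I$. Call a distribution $\nu$ on $I$ an *equilibrium of $W$* if every point of its support maximizes $V_\nu-W$ over $I$. By Eqn.(7), an equilibrium is the unique maximizer of

$$
F_W(\nu)=\Phi(\nu)-\int W\,d\nu
$$

among distributions on $I$. In particular, $W$ has at most one equilibrium.

### B.2 Proof of Theorem 1

**Existence and uniqueness.** Clearly $0<c\le1$. Let $F(\nu)=\Phi(\nu)-\frac12\int x^2d\nu$. A distribution with mean $b$ and standard deviation $\sigma$ satisfies $F\le c\sigma-\sigma^2/2-b^2/2$. So $\sup F=c^2/2$, and the maximizers of $F$ are exactly the standardized minimizers of $\zeta$, dilated by $c$.

A maximizing sequence has bounded second moments, so a subsequence converges in the 1-Wasserstein distance. In that distance $\Phi$ is Lipschitz and the second moment is lower semicontinuous. Hence a maximizer exists. It is unique by Proposition 1, and uniqueness implies symmetry.

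Mix the maximizer with a point mass, differentiate in the mixing weight, and rescale by Eqn.(6). This shows that $V_{\nu_M}(x)-cx^2/2$ is everywhere at most its $\nu_M$-average. By continuity,

$$
V_{\nu_M}(x)-cx^2/2\ \text{ is maximal over }\mathbb R\text{ at every point of }\operatorname{supp}\nu_M. \tag{8}
$$

**Mass of intervals.** Let $x$ be in the support. Put $p=\nu_M([x-\varepsilon,x+\varepsilon])$ and $r=2M\varepsilon/\sqrt n$. If $X_2,\dots,X_M$ all lie in this interval, then with $y=x-m$,

$$
K(y+r,v)+K(y-r,v)-2K(y,v)\ge2\sqrt n\,r-2M\varepsilon=\sqrt n\,r .
$$

Otherwise the left side is still nonnegative, by convexity. Its expectation is at most $cr^2$ by Eqn.(8). So $p^n\le r/\sqrt n\le4\varepsilon$.

The dimension bound follows from the mass distribution principle (Falconer, 1990): if $\nu(B)\le C|B|^\alpha$ for all short intervals $B$, then every set of positive mass has dimension at least $\alpha$.

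**Linearity.** Since there are no atoms, dominated convergence gives $V_{\nu_M}'(x)=\mathbb E[z\mid h=x]$ for every $x$. By Eqn.(8), this equals $cx$ on the support. In particular $|x|\le\sqrt n/c$ there.

For $M=2$ this reads $2\nu_2((-\infty,x])-1=cx$ on the support. The two endpoints of a gap would give the same left side, so there is no gap. Thus $\nu_2$ is uniform on $[-\sqrt3,\sqrt3]$ and $c_2=1/\sqrt3$. ∎

### B.3 The Sign Distribution

In Appendices B.3–B.7 we assume $M\ge32$, and set $\delta=10Mq$ and $\tau=6M\delta$. Since $M^{9/2}q$ is decreasing, evaluation at $M=32$ gives

$$
\tau\le\frac1{6M^{5/2}},\qquad \delta\le\frac{0.0002}{M^2},\qquad q\sqrt n\le\frac\delta{56}. \tag{9}
$$

The numerical constants below follow from Eqn.(9) and $M\ge32$.

Let $Y_1,\dots,Y_M$ be independent fair signs. Let $m_0$ be the mean of $Y_2,\dots,Y_M$, and let $v_0=\sqrt{1-m_0^2}$. Let $\Omega$ be the event that these $n$ signs are not all equal. Define

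$$
G(x)=\mathbb E[K(x-m_0,v_0);\Omega],\qquad a=G'(1),\qquad \kappa=A-G''(1),
$$

$$
D(x)=G(1)-G(x)+\tfrac a2(x^2-1).
$$

The function $G$ is smooth and even, and

$$
V_{\nu_0}(x)=G(x)+q\sqrt n\,\big(|x-1|+|x+1|\big). \tag{10}
$$

**Proposition 2.**

*(a) On $\Omega$ we have $v_0^2\ge3.8/n$. Moreover, $\mathbb E[v_0^{-3};\Omega]\le1.14$.*

*(b) We have $1-1/M\le A\le1$, $\ a=A-q\sqrt n$, and $|\kappa-1/M|\le2/M^2$.*

*(c) For all real $x$, $\ D(x)\ge\dfrac{|x^2-1|\min(|x^2-1|,3)}{13M}$.*

*Proof of (a).* On $\Omega$ we have $|m_0|\le1-2/n$, so $v_0^2\ge4(n-1)/n^2\ge3.8/n$. If $m_0^2\le1/2$, convexity gives $v_0^{-3}\le1+3.66m_0^2$. Hoeffding's inequality gives $\mathbb P(m_0^2>1/2)\le2e^{-n/4}$. Therefore

$$
\mathbb E[v_0^{-3};\Omega]\le1+3.66/n+2e^{-n/4}(n/3.8)^{3/2}\le1.14 .
$$

*Proof of (b).* Let $t=(\frac1M\sum_{i=1}^MY_i)^2$, so that $s=s(Y)=\sqrt{1-t}$. We have $\mathbb Et=1/M$, $\mathbb Et^2\le3/M^2$ and $\mathbb Et^3\le15/M^3$. The bounds on $A$ follow from $1-t\le s\le1$.

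Euler's identity and symmetry give $A=\mathbb E[M\partial_1s;\,t<1\mid Y_1=1]$. Given $Y_1=1$, the event $t<1$ consists of $\Omega$ and the event that all other signs are $-1$. The latter has probability $q$, and on it $Ms=\sqrt n\,|x_1+1|$. So $A=a+q\sqrt n$.

The same splitting, together with the Laplacian formula $\Delta s=(M-2)/(Ms)$, gives

$$
G''(1)=\mathbb E[\Delta s;\,t<1],\qquad \kappa=\mathbb E\Big[\frac{2/M-t}{\sqrt{1-t}};\ t<1\Big]. \tag{11}
$$

The last integrand is at most $(2/M-t)/\sqrt{1-2/M}$. Hence

$$
\kappa\le\frac{1/M+q}{\sqrt{1-2/M}}\le\frac1M+\frac2{M^2}.
$$

For the lower bound, $1+t/2\le1/s\le1+t/2+t^2/s$ shows that the integrand is at least

$$
\big(2/M-t+t/M-t^2/2\big)-t^3/s .
$$

The expression in parentheses is negative at $t=1$, so including that event can only lower its expectation. Also $s^2\ge3.8/M$ when $t<1$. Thus

$$
\kappa\ge\frac1M-\frac1{2M^2}-\frac{15}{M^3}\sqrt{\frac M{3.8}}\ge\frac1M-\frac2{M^2}.
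$$

*Proof of (c).* We show that $G$ is concave in the variable $u=x^2$. Fix an outcome in $\Omega$, and put $b^2=Mv_0^2$ and $\eta=m_0^2/b^2$. Since $b^2\ge4(1-n^{-2})\ge4m_0^2$, we have $\eta\le1/4$.

Let $\ell_\pm=\sqrt{(x\pm m_0)^2+b^2}$ and $f(u)=(\ell_++\ell_-)/2$. By the symmetry of $m_0$,

$$
\Gamma(u):=G(\sqrt u)=\sqrt n\,\mathbb E[f(u);\Omega].
$$

From $\ell_+-\ell_-=2xm_0/f$ we obtain $u+m_0^2+b^2=f^2+um_0^2/f^2$. In particular $f^2\le u+M$. Put $g=f^2-m_0^2$. Since $\ell_++\ell_-$ is even and convex in $x$, we have $g\ge b^2$. Solving for $u$ and differentiating gives

$$
u=f^2-b^2-\frac{b^2m_0^2}g,\qquad 0<\frac{du}{df}=2f\Big(1+\frac{b^2m_0^2}{g^2}\Big)\le2f(1+\eta),
$$

$$
\frac{d^2u}{df^2}=2-\frac{6b^2m_0^2}{g^2}-\frac{8b^2m_0^4}{g^3}\ge2(1+\eta)(1-4\eta)\ge0 .
$$

For the inverse function, this yields

$$
-f''(u)\ge\frac{1-4\eta}{4(1+\eta)^2(u+M)^{3/2}}\ge0 .
$$

So $\Gamma$ is concave. The event $m_0^2\le1/2$ has probability at least $1-2/n$, and on it $\eta\le1/M$. For $0\le u\le4$ we conclude that

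$$
-\Gamma''(u)\ge\frac{\sqrt n\,(1-2/n)(1-4/M)}{4(1+1/M)^2(M+4)^{3/2}}\ge\frac2{13M}.
$$

Now $D=\Gamma(1)+\Gamma'(1)(u-1)-\Gamma(u)$. This is at least $(u-1)^2/(13M)$ on $[0,4]$. By convexity in $u$, it is at least $3(u-1)/(13M)$ for $u\ge4$. ∎

### B.4 Distributions with Two Clusters

Let $J_\pm=[\pm1-\tau,\pm1+\tau]$ and $J=J_+\cup J_-$. Let $\mathcal K$ be the set of distributions on $J$ whose masses $p_\pm=\nu(J_\pm)=(1\pm\theta)/2$ satisfy $|\theta|\le\tau$. For $\nu\in\mathcal K$, let $\nu^\pm$ be the conditional distribution on $J_\pm$. Then

$$
V_\nu=G_\nu+p_+^nV_{\nu^+}+p_-^nV_{\nu^-},\qquad G_\nu(x):=\mathbb E[K(x-m,v);\Omega], \tag{12}
$$

where $\Omega$ now refers to the signs of $X_2,\dots,X_M$. Since $(1+\tau)^n\le1.001$, each of the last two terms is Lipschitz with constant

$$
L:=1.001\,q\sqrt n .
$$

**Proposition 3.** *For $\nu\in\mathcal K$, the function $G_\nu$ is smooth and satisfies*

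$$
|G_\nu'(x)-G'(x)|\le\frac{1+|x|}{4M^2}\quad(x\in\mathbb R),\qquad |G_\nu''(\pm1)-G''(1)|\le\frac{0.3}{M^2},
$$

$$
|G_\nu'''(x)|\le\frac{7.3}M\quad(|x|\le1.1).
$$

*Proof.* Direct differentiation, using $y^2+Mv^2\ge Mv^2$, gives

$$
|K_y|\le\frac{|y|}v,\quad |K_{yy}|\le\frac1v,\quad |K_{yyy}|\le\frac{3|y|}{Mv^3},\quad |K_{yv}|\le\frac{|y|}{v^2},\quad |K_{yyv}|\le\frac2{v^2}.
$$

Define $m_0,v_0$ from the signs $Y_i=\operatorname{sign}X_i$. Then $|m-m_0|\le\tau$ and $|v-v_0|\le\tau$. On $\Omega$ we have $\tau\le v_0/6000$, so $v$ stays away from zero and $G_\nu$ is smooth.

Relative to fair signs, the $Y_i$ have likelihood ratio $\Lambda=\prod_{i\ge2}(1+\theta Y_i)\le1.001$. Since $v_0\le1$, Proposition 2(a) gives

$$
\mathbb E[(v_0-\tau)^{-j};\Omega]\le1.15\qquad(j=1,2,3).
$$

For $|x|\le1.1$ this yields $|G_\nu'''(x)|\le3\cdot2.11\cdot1.15/M\le7.3/M$.

For the other two bounds, first replace $(m,v)$ by $(m_0,v_0)$ using the mean value theorem. Then pass to fair signs using the Cauchy–Schwarz inequality. Under fair signs, $\mathbb E(\Lambda-1)^2=(1+\theta^2)^n-1\le M\tau^2$. The two steps give

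$$
|G_\nu'(x)-G'(x)|\le1.15\tau(|x|+2+\tau)+\sqrt{1.14M}\,\tau(1+|x|)\le1.5\sqrt M\,\tau(1+|x|),
$$

$$
|G_\nu''(\pm1)-G''(1)|\le1.15\tau(2+6.1/M)+\sqrt{1.14M}\,\tau\le1.6\sqrt M\,\tau .
$$

Eqn.(9) finishes the proof. ∎

### B.5 One Splitting Step

Let $I=[-M,M]$. Call $W\in C^3(I)$ *admissible* if

$$
W'(0)=0,\qquad W''(0)=a,\qquad |W'''|\le\delta\ \text{ on }I .
$$

**Proposition 4.** *Every admissible $W$ has an equilibrium $\nu$ on $I$, and $\nu\in\mathcal K$. There are points $x_\pm\in J_\pm$ and scales $r_\pm$ with*

$$
\Big|\frac{r_\pm}{Mq}-1\Big|\le\frac4M
$$

*such that the image of $\nu^\pm$ under $x\mapsto(x-x_\pm)/r_\pm$ is the equilibrium of an admissible function.*

*Proof.* The set $\mathcal K$ is convex and weakly compact. Let $\nu$ maximize $F_W$ over $\mathcal K$, and put $U=V_\nu-W$. We show that $\nu$ is an equilibrium on all of $I$, and then rescale its clusters. Write

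$$
W(x)=W(0)+ax^2/2+R(x),\qquad |R(x)|\le\delta|x|^3/6,\quad |R'(x)|\le\delta x^2/2 .
$$

**Step 1: mean squared distance from $\pm1$.** Since $\nu_0\in\mathcal K$, Eqn.(7) gives $\int(V_{\nu_0}-W)\,d(\nu-\nu_0)\ge0$. By Eqn.(10),

$$
V_{\nu_0}-W=\text{const}-D+2q\sqrt n\,(|x|-1)_+-R .
$$

Moving each point of $J$ to its sign changes $R$ by at most $0.501\delta\tau$. Equalizing the two masses then changes the mean of $R$ by at most $\delta\tau/6$. Hence

$$
\int D\,d\nu\le\big(2q\sqrt n+0.501\delta+\delta/6\big)\tau\le0.71\,\delta\tau .
$$

On $J$, Proposition 2(c) gives $D(x)\ge(|x|-1)^2/(3.26M)$. As $\tau=6M\delta$, we get $\int(|x|-1)^2d\nu\le0.39\tau^2$. Since $p_+\ge0.499$, some $x^*\in\operatorname{supp}\nu^+$ satisfies $|x^*-1|\le0.9\tau$.

**Step 2: the cost seen by the right cluster.** On $N=[0.9,1.1]$ define

$$
H=W-G_\nu-p_-^nV_{\nu^-},\qquad\text{so that}\qquad U=p_+^nV_{\nu^+}-H .
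$$

For $y\ge1.8$ we have $|K_{yy}|\le\sqrt n/y\le\sqrt n$ and $|K_{yyy}|\le3\sqrt n/y^2\le\sqrt n$. So $p_-^nV_{\nu^-}$ is smooth on $N$, and its second and third derivatives are bounded by $L\le\delta$. Propositions 2(b) and 3 now give

$$
|H''(1)-1/M|\le2.31/M^2,\qquad |H'''|\le7.31/M\ \text{ on }N .
$$

Consequently,

$$
H''\ge0.19/M\ \text{ on }N,\qquad |MH''-1|\le2.4/M\ \text{ on }J_+ . \tag{13}
$$

**Step 3: the cluster avoids the endpoints of $J_+$.** Mixing $\nu^+$ with a point mass in $J_+$ keeps $\nu$ in $\mathcal K$. Therefore every point of $\operatorname{supp}\nu^+$ maximizes $U$ over $J_+$.

Since $U+H$ is $L$-Lipschitz, we have $|H'|\le L$ at any interior local maximum of $U$. This applies to $x^*$. By Eqn.(13) and $LM/0.19<\tau/60$, the function $H'$ has a zero $x_+$ within $\tau/60$ of $x^*$.

For the same reason, $U$ is strictly increasing on $N$ to the left of $x_+-\tau/60$, and strictly decreasing to the right of $x_++\tau/60$. Thus

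$$
\max_NU=\max_{J_+}U,\qquad \operatorname{supp}\nu^+\subset[1-0.94\tau,\,1+0.94\tau].
$$

**Step 4: no better point elsewhere.** By Eqn.(12) and Proposition 3, for almost every $x\in[0,M]$,

$$
|(U+D)'(x)|\le\frac{1+x}{4M^2}+2L+\frac{\delta Mx}2\le\frac{0.26(1+x)}{M^2}.
$$

Integrating from $1$ and using $x+3\le3(x+1)$ gives

$$
U(x)-U(1)\le-D(x)+0.39\,|x^2-1|/M^2 .
$$

If $x\in[0,M]\setminus N$, then $|x^2-1|\ge0.19>13\cdot0.39/M$. The right side is then negative by Proposition 2(c).

Reflection preserves admissibility, so Steps 1–4 also apply to the left cluster. We conclude that $\max_IU=\max_JU$.

**Step 5: the mass constraint is inactive.** By Step 3, small translations of $\nu$ stay in $\mathcal K$. They do not change $\Phi$, so $\int W'd\nu=0$. Hence $|\int x\,d\nu|\le0.501\delta/a\le\delta$, and

$$
|\theta|\le\delta+0.94\tau<\tau .
$$

We may therefore mix $\nu$ with a small point mass anywhere in $J$. This gives $U\le\int U\,d\nu$ on $J$, and hence on $I$ by Step 4. So $\nu$ is the equilibrium of $W$.

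**Step 6: rescaling.** Define

$$
r_+=\frac{a\,p_+^n}{H''(x_+)},\qquad W_+(\xi)=\frac{H(x_++r_+\xi)}{r_+p_+^n}\quad(\xi\in I).
$$

We have $1-1.01/M\le a\le1$ and $|p_+^n/q-1|\le0.04/M$. Together with Eqn.(13), these give $|r_+/(Mq)-1|\le4/M$. In particular $x_++r_+I\subset N$, so $W_+$ is well defined.

By construction, $W_+'(0)=0$ and $W_+''(0)=a$. Also,

$$
|W_+'''|\le\frac{r_+\,a\,\sup_N|H'''|}{H''(x_+)}\le1.125\,Mq\cdot\frac{7.31}{0.925}<10Mq=\delta .
$$

So $W_+$ is admissible.

Each $x\in\operatorname{supp}\nu^+$ is an interior local maximum of $U$, so $|H'(x)|\le L$. By Eqn.(13), $|x-x_+|\le LM/0.925\le Mr_+$. The rescaled distribution $\tilde\nu$ is therefore supported in $I$. By Eqn.(6),

$$
U(x_++r_+\xi)=r_+p_+^n\big(V_{\tilde\nu}(\xi)-W_+(\xi)\big).
$$

Since $U$ is maximal on $\operatorname{supp}\nu^+$, the distribution $\tilde\nu$ is the equilibrium of $W_+$. The left cluster is handled in the same way. ∎

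### B.6 Proof of Theorem 2

Dilate $\nu_M$ by $c/a$. The result is supported in $[-\sqrt n/a,\sqrt n/a]\subset I$. By Eqns.(6) and (8), it is the equilibrium of the admissible function $ax^2/2$.

Apply Proposition 4 repeatedly. For each word $w$ this gives an equilibrium supported in $J\subset[-2,2]$, with centers $x_{w,\pm}$ and scales $r_{w,\pm}$. Define

$$
\varphi_\emptyset(\xi)=\frac ac\,\xi,\qquad \varphi_{w\pm}(\xi)=\varphi_w(x_{w,\pm}+r_{w,\pm}\xi),\qquad I_w=\varphi_w([-2,2]).
$$

The intervals $x_{w,\pm}+r_{w,\pm}[-2,2]$ lie within $2\tau$ of $\pm1$. This gives nesting and separation. The length and mass ratios come from Proposition 4. Each level carries all the mass, each $I_w$ has positive mass, and the lengths tend to zero. This identifies the support.

Let $\underline r=Mq(1-4/M)$ and $\overline r=Mq(1+4/M)$. Covering by the $2^k$ intervals of level $k$ gives

$$
\dim_HE\le\frac1{\log_2(1/\overline r)} .
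$$

In the other direction, an interval shorter than $|I_\emptyset|\,\underline r^{\,k-1}/3$ meets at most one interval of level $k$. Its mass is therefore at most $((1+\tau)/2)^k$. The mass distribution principle gives

$$
\dim_HE\ge\frac{1-\log_2(1+\tau)}{\log_2(1/\underline r)} .
$$

Finally, $\log_2(1/(Mq))=M-1-\log_2M$ and $|\log_2(1\pm4/M)|\le6.2/M$. The numerator in the lower bound changes the reciprocal by at most $2M\tau\le0.06/M$. This proves Eqn.(5). ∎

### B.7 Proof of Theorem 3

Consider $X=Y(1+\xi)$, where $Y$ is a fair sign and $\xi$ is independent of $Y$. Suppose $\xi$ has mean $0$ and variance $\sigma^2$, and $|\xi|\le5Mq$. We write $\Phi$ of a random variable for $\Phi$ of its distribution.

With probability $q$ all $M$ signs agree, and then $s(X_1,\dots,X_M)=s(\xi_1,\dots,\xi_M)$. Otherwise $s(Y_1,\dots,Y_M)\ge M^{-1/2}$, and we expand $s$ to second order around the vector of signs. The third derivative of $s$ in a direction $e$ is at most $3s(e)^3/s^2$ in absolute value. So the remainder is $O(M^4q^3)$.

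Given the signs, the perturbations $Y_i\xi_i$ are independent and centered. Only the Laplacian term survives the expectation, and Eqn.(11) gives

$$
\Phi(X)=A+\tfrac12(A-\kappa)\sigma^2+q\,\Phi(\xi)+O(M^4q^3).
$$

Since $\operatorname{Var}X=1+\sigma^2$,

$$
\frac{\Phi(X)}{\sqrt{\operatorname{Var}X}}=A-\frac\kappa2\sigma^2+q\,\Phi(\xi)+O(M^4q^3), \tag{14}
$$

uniformly over such $\xi$.

By symmetry and Appendix B.6, a dilation of $\nu_M$ has this form. Indeed, after dilation by $c/a$ its right cluster has diameter at most $4.5Mq$ and mean at least $1-\tau$. Using $\Phi(\xi)\le c\sigma$ in Eqn.(14) and maximizing over $\sigma$ gives

$$
c\le A+\frac{q^2c^2}{2\kappa}+O(M^4q^3).
$$

For the matching lower bound, take $\xi=(qc/\kappa)X'$ with $X'\sim\nu_M$. This choice is allowed because $|X'|\le(1+\tau)a/c\le2$. Proposition 2(b) gives $c^2/\kappa=M(1+O(1/M))$, and $q^2=4\cdot4^{-M}$. ∎

### B.8 Proof of Theorem 4

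(i) Let $T(x)=\mathbb E[z\mid h=x]$, a bounded function with mean zero. With norms taken in $L^2(\nu)$,

$$
\mathbb E(z-f(h))^2=1-\|T\|^2+\|f-T\|^2 .
$$

By exchangeability, the Cauchy–Schwarz inequality within a batch, and the definition of $c$,

$$
\|T\|^2=\mathbb E\Big[\frac1M\sum_iz_iT(h_i)\Big]\le\mathbb E\,s\big(T(h_1),\dots,T(h_M)\big)\le c\,\|T\| . \tag{15}
$$

So $\|T\|\le c$, which proves the bound.

Suppose equality holds. Then $f=T$ almost everywhere, $\|T\|=c>0$, and both inequalities in Eqn.(15) are equalities. The second forces $T(h)/c\sim\nu_M$, by Theorem 1. The first forces the points $(h_i,T(h_i))$ to be collinear almost surely. When $M\ge3$, we fix a typical pair $h_1\ne h_2$ and apply Fubini's theorem to see that $T$ is affine almost everywhere. Since $T$ is nondecreasing, $T(h)=c\bar z$, and hence $\bar z\sim\nu_M$. The converse follows from Eqn.(4).

(ii) The other samples are independent of $(h_1,y_1)$, so Eqn.(4) gives $\mathbb E[z\mid h,y]=c\bar z$. Thus $z-c\bar z$ is orthogonal to $y-c\gamma\bar z-\beta$, and its second moment is $1-c^2$. Expanding the square gives the identity. ∎
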